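# A SHARP AVERAGE BOUND FOR CERTIFICATES OF GLOBAL OPTIMALITY IN PROGRAMS WITH AFFINE EQUILIBRIUM CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of a convex function over a convex set, subject to a parametric affine variational inequality with $\ell$ linear inequalities. Methods that branch on complementarity certify the optimal value by a family of convex relaxations, and in the worst case $2^\ell$ of them are needed. We prove that if each inequality of an arbitrary problem is reversed independently with probability $\rho\le 1/2$, then the smallest such family has expected size at most $(2-\rho)^\ell$. The bound is attained for every $\ell$ and $\rho$. It needs no monotonicity, no nondegeneracy and no restriction on the number of primal variables. We also prove two algorithmic bounds. For $\rho=1/2$ and a compact upper-level region, a randomized method finds a global solution with $O(1.94^\ell)$ relaxations on average; its combinatorial bookkeeping, which is exponential in $\ell$, is not counted. For nondegenerate data with $n$ upper-level variables, the binary tree algorithm of Muu and Quy takes at most $2^{n+1}(2-\rho)^\ell$ iterations on average.

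*Key words and phrases.* Equilibrium constraint, complementarity, global optimality certificate, branch-and-bound, sign-invariant model.

## 1. Introduction

In a program with equilibrium constraints one chooses a design $x\in R^n$, and the response $y\in R^m$ must solve a variational inequality depending on $x$. We study the case where this inequality is given by affine maps

$$g(x,y)=Ax+By+b\in R^\ell,\qquad F(x,y)=Px+Qy+q\in R^m .$$

Let $D\subseteq R^{n+m}$ be a convex set, $f:R^{n+m}\to R$ a convex function, and $C(x)=\{y: g(x,y)\ge 0\}$. The problem is

$$\min f(x,y) \tag{P}$$

subject to

$$(x,y)\in D,\qquad y\in C(x),\qquad (v-y)^TF(x,y)\ge0\ \text{ for all } v\in C(x).$$

It is called linear if $f$ is linear and $D$ is polyhedral. Applications are described in [10]. Linear bilevel programming is a special case, and it is NP-hard even for $n=1$ [16].

With Kuhn-Tucker multipliers $\lambda\in R^\ell$, the feasible set of (P) splits into $2^\ell$ convex pieces, according to whether $\lambda_i=0$ or $g_i=0$. Global methods discard many pieces at a time by solving relaxations in which only some of these choices are made. Complementarity branch-and-bound [6, 11] and logical Benders decomposition [8, 9] work in this way, and branch-and-cut [18] adds valid inequalities. We call a family of such relaxations a *certificate* if it accounts for all the pieces and none of its values is below the optimal value.

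Muu and Quy [11] branched in the space of the multipliers, and found on random problems that the effort depends mainly on $\ell$ rather than on $n$ and $m$. Their binary tree also stayed far below its full size: for $\ell=25$ they report about 1736 iterations on average. This raises a question. How many relaxations does a proof of global optimality need on average, if nothing is assumed about the primal dimensions or the upper-level problem?

We use the sign-invariant model from the average-case analysis of pivoting methods [1, 2, 17]. The data are arbitrary, and only the directions of the inequalities are random. Here only the $\ell$ inequalities defining $C(x)$ are affected. In the spirit of smoothed analysis [15], each is reversed with a probability $\rho\le1/2$ that may be small. Our results are the following.

* The smallest certificate has expected size at most $(2-\rho)^\ell$ (Theorem 1). In particular, the $2^\ell$ orientations of any problem need at most $3^\ell$ relaxations altogether, instead of $4^\ell$.
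* Equality holds for a linear problem with a strongly monotone lower level (Theorem 2).
* If $\rho=1/2$ and $D$ is compact, an exact randomized algorithm solves $O(1.94^\ell)$ relaxations on average, for all $n$ and $m$ (Theorem 3). This bound counts relaxations only.
* For nondegenerate data, the binary tree algorithm of [11] takes at most $2^{n+1}(2-\rho)^\ell$ iterations on average (Theorem 4). For linear problems this also bounds the expected running time, up to a polynomial factor.

We know of no earlier average bound with base smaller than 2 for certifying global optimality in this class of problems. The analyses in [1, 2, 17] follow a single pivoting path, which does not certify a global solution of (P). For binary programs, Dey, Dubey and Molinaro obtained polynomial branch-and-bound trees for random data with a fixed number of constraints [4], and exponential lower bounds for perturbed instances [5].

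Sign-invariant arguments usually count feasible cells, and Theorem 4 is of this kind. Such a count cannot give Theorem 1, because all $2^\ell$ pieces may be nonempty for every orientation. We use Brouwer's theorem to pass to weaker relaxations shared by all orientations, and then count these by linear independence.

Section 2 gives the dual formulation and defines certificates. Section 3 proves the sharp bound. Section 4 describes the randomized algorithm, and Section 5 treats the binary tree.

## 2. Preliminaries

Write $[\ell]=\{1,\dots,\ell\}$, where $\ell\ge1$. An *orientation* is a vector $\sigma\in\{+,-\}^\ell$, and we put $I(\sigma)=\{i:\sigma_i=-\}$. Problem $(P_\sigma)$ is obtained from (P) by replacing $C(x)$ with

$$C_\sigma(x)=\{y:\ \sigma_i g_i(x,y)\ge0,\ i\in[\ell]\}.$$

For $0\le\rho\le 1/2$, we call $\sigma$ *$\rho$-random* if its entries are independent and each equals $-$ with probability $\rho$.

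Let

$$\Omega=\{z=(x,y,\lambda):\ (x,y)\in D,\ \ Px+Qy+q=B^T\lambda\}.$$

This set is convex and does not depend on $\sigma$. We write

$$f(z)=f(x,y),\qquad a_i^0(z)=\lambda_i,\qquad a_i^1(z)=g_i(x,y).$$

Apply the Kuhn-Tucker theorem to the variational inequality, denoting the multiplier of the $i$th constraint by $\sigma_i\lambda_i$. Then $(P_\sigma)$ becomes the problem of minimizing $f$ over all $z\in\Omega$ with

$$\sigma_ia_i^0(z)\ge0,\qquad \sigma_ia_i^1(z)\ge0\qquad(i\in[\ell]), \tag{1}$$

$$a_i^0(z)\,a_i^1(z)=0\qquad(i\in[\ell]). \tag{2}$$

Let $f_\sigma\in[-\infty,+\infty]$ be the infimum. The infimum over an empty set is $+\infty$.

A *node* is a vector $S\in\{0,1,*\}^\ell$, and a *leaf* is a node without stars. The node $S$ *covers* the leaf $s$ if $S_i\in\{s_i,*\}$ for all $i$. The *relaxation* at $S$ is

$$\beta_\sigma(S)=\inf\{f(z):\ z\in\Omega,\ (1)\text{ holds},\ a_i^{S_i}(z)=0\text{ whenever }S_i\ne *\}. \tag{3}$$

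This is a convex program, and it is a linear program if (P) is linear. Replacing an entry of $S$ by a star cannot increase $\beta_\sigma(S)$. The value $f_\sigma$ is the minimum of $\beta_\sigma(s)$ over all leaves $s$.

**Definition 1.** A node $S$ is *safe* for $\sigma$ if $\beta_\sigma(S)\ge f_\sigma$. A *certificate* for $(P_\sigma)$ is a family of safe nodes that together cover all leaves. The least size of a certificate is denoted by $\kappa(\sigma)$.

The leaves themselves form a certificate, so $\kappa(\sigma)\le2^\ell$. The terminal nodes of any exact branch-and-bound method that branches on (2) and bounds by (3) also form one.

## 3. Certificates of global optimality

### Relaxations common to all orientations

A *word* is a vector $W\in\{0,1,+,-\}^\ell$. Let $X(W)$ be the convex set of all $z\in\Omega$ such that

$$a_i^{W_i}(z)=0\quad\text{if } W_i\in\{0,1\},$$

$$W_i\,a_i^0(z)\ge0\ \text{ and }\ W_i\,a_i^1(z)\ge0\quad\text{if } W_i\in\{+,-\}.$$

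Put $\gamma(W)=\inf\{f(z):z\in X(W)\}$. Note that when one member of a pair is fixed to zero, the sign condition on the other member is dropped.

A word $W$ *fits* the pair $(\sigma,s)$, where $s$ is a leaf, if $W_i\in\{\sigma_i,s_i\}$ for all $i$. Let $S(W)$ be the node obtained by replacing each sign in $W$ by a star. If $W$ fits $(\sigma,s)$, then

$$S(W)\text{ covers } s\qquad\text{and}\qquad \beta_\sigma(S(W))\ge\gamma(W). \tag{4}$$

The first lemma says that these weaker relaxations still suffice.

**Lemma 1.** *For every orientation $\sigma$ and every leaf $s$, some word $W$ fitting $(\sigma,s)$ satisfies $\gamma(W)\ge f_\sigma$.*

*Proof.* Put $u_i=\sigma_ia_i^{s_i}$ and $v_i=\sigma_ia_i^{1-s_i}$. Suppose that the assertion fails. Then for every $J\subseteq[\ell]$ there is $z^J\in\Omega$ with $f(z^J)<f_\sigma$ and

$$u_i(z^J)=0\quad(i\notin J),\qquad u_i(z^J)\ge0,\ \ v_i(z^J)\ge0\quad(i\in J).$$

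For $t\in[0,1]^\ell$ form the convex combination

$$z(t)=\sum_{J\subseteq[\ell]}\ \prod_{i\in J}t_i\prod_{i\notin J}(1-t_i)\ z^J .$$

Then $z(t)\in\Omega$, $f(z(t))<f_\sigma$, and $u_i(z(t))\ge0$ for all $i$. Moreover,

$$t_i=0\ \Rightarrow\ u_i(z(t))=0,\qquad\quad t_i=1\ \Rightarrow\ v_i(z(t))\ge0. \tag{5}$$

By Brouwer's fixed point theorem there is $t\in[0,1]^\ell$ with

$$t_i=\max\{0,\min\{1,\ t_i-v_i(z(t))\}\}\qquad(i\in[\ell]).$$

If $v_i(z(t))<0$, then $t_i=1$, which contradicts (5). Hence $v_i(z(t))\ge0$. If $v_i(z(t))>0$, then $t_i=0$, and so $u_i(z(t))=0$. Thus $z(t)$ satisfies (1) and (2), although its value is below $f_\sigma$. This is a contradiction. □

**Remark 1.** The three alternatives for a pair (fix $\lambda_i$, fix $g_i$, or keep both sign conditions) are those underlying M-stationarity [12]. Lemma 1 can be seen as a global counterpart of that local condition. Harder [7] derives the local condition from convex combinations of the multipliers of the pieces.

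Let $W[i\leftarrow e]$ denote the word $W$ with its $i$th entry replaced by $e$.

**Lemma 2.** *If $W_i\in\{0,1\}$, then $\gamma(W[i\leftarrow e])\ge\gamma(W)$ for at least one $e\in\{+,-\}$.*

*Proof.* Otherwise there are points $z^\pm\in X(W[i\leftarrow\pm])$ with $f(z^\pm)<\gamma(W)$. The affine function $a_i^{W_i}$ is nonnegative at $z^+$ and nonpositive at $z^-$. It therefore vanishes at some point $z$ of the segment between them. The conditions belonging to the other indices hold along the whole segment. Hence $z\in X(W)$ and $f(z)<\gamma(W)$, which is impossible. □

### Selecting and counting the words

Fix a total order on the $4^\ell$ words as follows. A word with larger $\gamma$ is higher. Among words with equal $\gamma$, one with more entries in $\{+,-\}$ is higher. Remaining ties are broken arbitrarily.

Let $W(\sigma,s)$ be the highest word fitting $(\sigma,s)$, and put

$$\mathcal W_\sigma=\{W(\sigma,s):\ s\in\{0,1\}^\ell\}.$$

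By Lemma 1 and (4), the nodes $S(W)$ with $W\in\mathcal W_\sigma$ form a certificate. Hence

$$\kappa(\sigma)\le|\mathcal W_\sigma|. \tag{6}$$

**Lemma 3.** *The sets $\mathcal W_\sigma$ are pairwise disjoint.*

*Proof.* Suppose that $W=W(\sigma,s)=W(\sigma',s')$ and $\sigma_i\ne\sigma_i'$. Then $W_i\in\{0,1\}$. By Lemma 2 and the rule for ties, $W[i\leftarrow e]$ is higher than $W$ for some sign $e$. This sign equals $\sigma_i$ or $\sigma'_i$, so the higher word fits $(\sigma,s)$ or $(\sigma',s')$. This contradicts the choice of $W$. □

A family $\mathcal I$ of subsets of $[\ell]$ is *hereditary* if it contains all subsets of its members. The next proof uses the triangular criterion for linear independence, a standard device for bounds of Sauer's type (see e.g. [13]).

**Lemma 4.** *If $\mathcal I$ is hereditary, then*

$$\Big|\bigcup_{\sigma:\,I(\sigma)\in\mathcal I}\mathcal W_\sigma\Big|\le\sum_{I\in\mathcal I}2^{\ell-|I|}.$$

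*Proof.* Let $e_0,e_1,e_+,e_-$ be the unit vectors of $R^4$. The coordinates of $(R^4)^{\otimes\ell}$ are then indexed by words. The vector

$$\varphi_{\sigma,s}=\bigotimes_{i=1}^{\ell}\,(e_{\sigma_i}+e_{s_i})$$

has coordinate 1 at the words fitting $(\sigma,s)$, and 0 at all others. Its highest nonzero coordinate is therefore $W(\sigma,s)$.

For each word $W$ in the union, choose one pair $(\sigma,s)$ with $I(\sigma)\in\mathcal I$ and $W(\sigma,s)=W$. The corresponding vectors $\varphi_{\sigma,s}$ have different highest nonzero coordinates, so they are linearly independent.

Now put $h_0=e_++e_0$, $h_1=e_++e_1$ and $h_*=e_--e_+$. Then

$$e_{\sigma_i}+e_{s_i}=\begin{cases}h_{s_i}&\text{if }\sigma_i=+,\\ h_{s_i}+h_*&\text{if }\sigma_i=-.\end{cases}$$

Thus $\varphi_{\sigma,s}$ is a sum of vectors $h_{S_1}\otimes\dots\otimes h_{S_\ell}$, where $S$ is a node whose stars all lie in $I(\sigma)$. Since $\mathcal I$ is hereditary, the set of stars of each such node belongs to $\mathcal I$. There are $\sum_{I\in\mathcal I}2^{\ell-|I|}$ nodes with this property, so the chosen vectors lie in a space of at most that dimension. □

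**Theorem 1.** *Let $f$ and $D$ be convex, and let $A,B,b,P,Q,q$ be arbitrary.*

(i) *For every hereditary family $\mathcal I$,*

$$\sum_{\sigma:\,I(\sigma)\in\mathcal I}\kappa(\sigma)\le\sum_{I\in\mathcal I}2^{\ell-|I|}.$$

*In particular, $\sum_\sigma\kappa(\sigma)\le3^\ell$.*

(ii) *If $\sigma$ is $\rho$-random with $0\le\rho\le1/2$, then*

$$E\,\kappa(\sigma)\le(2-\rho)^\ell .$$

*Proof.* Part (i) follows from (6) and Lemmas 3 and 4.

For (ii), let $p(I)=\rho^{|I|}(1-\rho)^{\ell-|I|}$. Since $\rho\le1/2$, the family $\mathcal I_\tau=\{I:p(I)>\tau\}$ is hereditary for each $\tau\ge0$. Apply (i) to $\mathcal I_\tau$ and integrate over $\tau$. This gives

$$E\,\kappa(\sigma)\le\sum_{I\subseteq[\ell]}p(I)\,2^{\ell-|I|}=\big(\rho+2(1-\rho)\big)^\ell=(2-\rho)^\ell .\qquad\square$$

**Theorem 2.** *For every $\ell$ there is a linear problem, with $D$ compact and $Q$ the identity matrix, such that $f_\sigma=0$ and $\kappa(\sigma)=2^{\ell-|I(\sigma)|}$ for every $\sigma$. For this problem all inequalities of Theorem 1 are equalities.*

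*Proof.* Take $x=(\xi,t)\in R^{2\ell}$, $y\in R^\ell$, $g=y$ and $F=y-\xi$, so that $\lambda=y-\xi$. Let

$$f=-\sum_{i}t_i,\qquad D=\{(\xi,t,y)\in[-1,1]^{3\ell}:\ t\le y,\ \ t\le y-\xi\}.$$

On $\Omega$ we have $t_i\le\min\{\lambda_i,g_i\}$. Hence (2) implies $f\ge0$. The origin is feasible, so $f_\sigma=0$.

Let $J=[\ell]\setminus I(\sigma)$. If a node has no star in $J$, then $t\le0$ throughout its relaxation, and the node is safe. Suppose instead that it has a star at $i\in J$. Then its relaxation contains the point with $t_i=y_i=\lambda_i=1$ and all other coordinates zero, and this point has value $-1$.

So the safe nodes are exactly those without stars in $J$. To cover all leaves, $2^{|J|}$ of them are necessary and sufficient. □

**Remark 2.** Consider a random linear problem whose distribution is unchanged when any row of $(A,B,b)$ is multiplied by $-1$. This holds, for example, if these rows are symmetrically distributed and are independent of each other and of the remaining data. Averaging Theorem 1 over the data shows that the smallest certificate has expected size at most $(3/2)^\ell$.

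## 4. A randomized algorithm

The proof of Theorem 1 compares all the words fitting a pair, so it does not find a small certificate cheaply. We now show that an exponential saving can be achieved by an algorithm. In this section $D$ is compact, and the orientation $\sigma$ is part of the input.

### Breaking ties

Replace $f$ by $\hat f(z)=(f(z),\|z\|^2)$. Its values are ordered lexicographically, with a largest element $+\infty$ added.

Each set $X(W)$, and each feasible set in (3), is closed and convex. Its projection on $(x,y)$ is the intersection of $D$ with a polyhedron, and is therefore compact. Hence, if the set is nonempty, $\hat f$ has a unique minimizer on it, namely the minimizer of $f$ of least norm.

The sets $\{z\in\Omega:\hat f(z)<\tau\}$ are convex. This is the only property of the objective used in the proof of Theorem 1, so that theorem holds for $\hat f$. In this section $\beta_\sigma$, $f_\sigma$, $\kappa$ and the word "safe" all refer to $\hat f$.

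To *evaluate* a node $S$ means to solve its relaxation and to update the following records.

* For each leaf $s$, the value $L(s)$ is the largest bound of an evaluated node covering $s$. Initially $L(s)=-\infty$.
* The incumbent is the best computed minimizer that satisfies (2). Its value is $\alpha$, and initially $\alpha=+\infty$.

### Exploring around a leaf

Put

$$N=\big\lceil(15/4)^{\ell/2}\big\rceil,\qquad \theta=(5/3)^{\ell/2}.$$

For $d=0,\dots,\ell$ put

$$r_d=\min\{d,\lfloor(\ell-d)/3\rfloor\},\qquad j_d=d-r_d,\qquad M_d=\big\lceil12(\ell+1)^4\,2^{-r_d}\theta\big\rceil .$$

Since $r_d\le\ell/4$, we have $2^{r_d}\le\theta$. Consequently

$$2^{r_d}M_d\le13(\ell+1)^4\theta,\qquad\text{and also}\qquad (5/2)^\ell/N\le\theta. \tag{7}$$

Define a random tree $\mathcal T_d$ whose vertices are sequences of distinct indices of length at most $j_d$. The root is the empty sequence. If a vertex has length $i<j_d$, each of its extensions by one index is a child, independently, with probability $1/(d-i)$.

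Given a leaf $s$, a vertex represents the node obtained from $s$ by putting stars at its indices. To *explore $(s,d)$*, start from the already evaluated root of a fresh copy of $\mathcal T_d$. Then repeat the following step $M_d$ times, or until it is impossible: choose an evaluated, unexpanded vertex with the largest bound, and expand it by evaluating its children.

An exploration uses at most $\ell M_d$ evaluations. The ancestors of a safe vertex are safe, and safe vertices are expanded first. Therefore *if the tree has at most $M_d$ safe vertices, all of them are evaluated.* The use of a critical branching process to reach rare deep vertices is related to [3].

**ALGORITHM 1.** For each $i=0,\dots,\ell$, evaluate $N$ nodes drawn independently and uniformly from the nodes with $i$ stars.

*Iteration $k$* ($k=1,2,\dots$).

a) If $L(s)\ge\alpha$ for all leaves $s$, terminate. Return the incumbent, or report infeasibility if $\alpha=+\infty$.

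b) Choose $h\in\{0,\dots,\ell\}$ uniformly. Choose $s$ uniformly among the $2^h$ leaves with the smallest values of $L$, and evaluate $s$.

c) For each $d=0,\dots,\ell$, explore $(s,d)$ with probability $1/M_d$. Go to iteration $k+1$.

The analysis needs one numerical estimate.

**Lemma 5.** *Fix $d$ and put $\omega_i=2^{\ell-i}\binom{\ell}{i}/\binom di$. Then*

$$2^{r_d}\,\omega_i\le(\ell+1)(5/2)^\ell\qquad(0\le i\le j_d).$$

*Proof.* Write $r=r_d$, $j=j_d$ and $c=\ell-d$. The ratio $\omega_{i+1}/\omega_i=(\ell-i)/(2(d-i))$ is nondecreasing in $i$. It therefore suffices to consider $i=0$ and $i=j$.

For $i=0$ we have $2^r\omega_0\le2^{5\ell/4}\le(5/2)^\ell$.

If $j>0$, then $r=\lfloor c/3\rfloor$. This is a mode of the binomial distribution with parameters $c+r\le\ell$ and $1/4$. Hence

$$\binom{c+r}{r}4^{-r}(3/4)^c\ge\frac1{\ell+1}.$$

Since $\ell-j=c+r$, we obtain

$$2^r\omega_j=\frac{2^c\,4^r\binom\ell c}{\binom{c+r}{r}}\le(\ell+1)\binom\ell c\Big(\frac32\Big)^c\le(\ell+1)\Big(\frac52\Big)^\ell.\qquad\square$$

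**Theorem 3.** *Let $f$ be convex and let $D$ be convex and compact.*

(i) *For every $\sigma$, Algorithm 1 terminates with probability one. It returns a global solution of $(P_\sigma)$ or correctly reports infeasibility.*

(ii) *If $\sigma$ is $1/2$-random, the expected number of evaluations is*

$$O\big(\ell^9(15/4)^{\ell/2}\big)=O(1.94^\ell),$$

*with absolute implied constants.*

*Proof.* (i) We always have $\min_sL(s)\le f_\sigma\le\alpha$. Hence the answer at termination is correct.

Call a leaf *open* if $L(s)<f_\sigma$, and let $U$ be the set of open leaves. We claim that the algorithm stops once $U$ is empty. This is clear if $f_\sigma=+\infty$. Otherwise let $z^*$ be optimal for $\hat f$. It belongs to the relaxation of some leaf, and this leaf is covered by an evaluated safe node. The point $z^*$ is then the unique minimizer at that node. Thus $\alpha=f_\sigma$, and the test in a) is met.

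Suppose that $U\ne\emptyset$. The open leaves are those with the smallest values of $L$, and some $h$ satisfies $|U|\le2^h<2|U|$. So step b) chooses each open leaf with probability at least

$$\frac1{2(\ell+1)|U|}. \tag{8}$$

An evaluated leaf is no longer open. The expected number of iterations is therefore at most $2(\ell+1)2^\ell$, whatever the initial sample is.

(ii) Fix $\sigma$. We first consider the initial sample. Call it *good* if, for every $i$, each leaf that it leaves open is covered by at most

$$\frac{3\ell}{N}\binom\ell i2^{\ell-i} \tag{9}$$

safe nodes with $i$ stars. There are $\binom\ell i2^{\ell-i}$ nodes with $i$ stars in all. If a leaf is covered by more safe ones than (9) allows, the sample misses all of them with probability at most $e^{-3\ell}$. Thus the sample fails to be good with probability at most $(\ell+1)2^\ell e^{-3\ell}\le2^{-\ell}$. By part (i), this case contributes $O(\ell)$ to the expected number of iterations. Assume from now on that the sample is good.

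Let $s$ be open. A given set of $i\le j_d$ indices occurs in $\mathcal T_d$ on average $1/\binom di$ times. By (9), Lemma 5 and (7), the expected number of safe vertices is at most

$$\sum_{i=0}^{j_d}\frac{3\ell}{N}\,\omega_i\le3(\ell+1)^3\,2^{-r_d}\theta\le\frac{M_d}{4(\ell+1)}.$$

Markov's inequality gives

$$\Pr\{\text{exploring }(s,d)\text{ misses a safe vertex of }\mathcal T_d\}\le\frac1{4(\ell+1)}. \tag{10}$$

Next we bound the progress made in one iteration. Fix a certificate of size $\kappa=\kappa(\sigma)$. Partition $U$ into sets $U_T$, indexed by the nodes $T$ of this certificate, so that $T$ covers every leaf of $U_T$. Consider one $T$ with $U_T\ne\emptyset$. Let $H$ be its set of stars, and put $d=|H|$, $r=r_d$, $j=j_d$. Let $s$ be uniform in $U_T$.

The vertices of $\mathcal T_d$ whose indices all lie in $H$ are safe. They form a branching process in which the number of children has mean 1 and variance at most 1. Their number $Z$ at depth $j$ thus satisfies $EZ=1$ and $EZ^2\le j+1$. Hence

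$$\Pr\{Z>0\}\ge\frac{(EZ)^2}{EZ^2}\ge\frac1{\ell+1}.$$

If $Z>0$, choose one of these $Z$ vertices uniformly. By symmetry, its index set $J$ is a uniform $j$-element subset of $H$, independent of $s$.

For fixed $J$, the leaves covered by $T$ are partitioned among $2^r$ nodes with star set $J$. Call such a node *poor* if it covers fewer than $|U_T|/2^{r+2}$ leaves of $U_T$. The poor nodes together cover at most a quarter of $U_T$. So with probability at least $3/(4(\ell+1))$, the chosen vertex exists and its node is not poor. Subtracting (10), we find that with probability at least $1/(2(\ell+1))$, exploring $(s,d)$ removes at least $|U_T|/2^{r+2}$ leaves from $U$.

By (8), (7) and the Cauchy-Schwarz inequality, the expected decrease of $|U|$ in one iteration is at least

$$\sum_T\frac{|U_T|}{2(\ell+1)|U|}\cdot\frac1{M_d}\cdot\frac1{2(\ell+1)}\cdot\frac{|U_T|}{2^{r+2}}\ \ge\ \frac{\sum_T|U_T|^2}{208(\ell+1)^6\theta\,|U|}\ \ge\ \frac{|U|}{K}.$$

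Here $d$ and $r$ depend on $T$, and $K=208(\ell+1)^6\theta\kappa$. After $k$ iterations, $U$ is therefore nonempty with probability at most $\min\{1,2^\ell e^{-k/K}\}$. Summing over $k$ shows that the expected number of iterations is $O(\ell K)$.

Given the past, each iteration makes at most $1+\ell(\ell+1)$ evaluations on average. The expected total for the fixed $\sigma$ is thus $O(\ell N+\ell^9\theta\,\kappa(\sigma))$. Theorem 1 gives $E\,\kappa(\sigma)\le(3/2)^\ell$, and $\theta\,(3/2)^\ell=(15/4)^{\ell/2}$. □

**Remark 3.** Algorithm 1 maintains a table with $2^\ell$ entries. The number of operations on this table is exponential in $\ell$, though bounded independently of $n$ and $m$. Theorem 3 therefore reduces the number of convex programs to be solved. It does not give a total running time below $2^\ell$.

## 5. The binary tree algorithm

Algorithm 2 of [11] branches on the indices $1,\dots,\ell$ in this order and uses the bounds (3). Its nodes of depth $k$ have the form $(s_1,\dots,s_k,*,\dots,*)$. Each iteration branches a new node whose relaxation is feasible. We show that for fixed $n$ this algorithm, without modification, attains the base $2-\rho$.

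Call the data *nondegenerate* if at every solution $(x,y,\lambda)$ of

$$Px+Qy+q=B^T\lambda \tag{11}$$

at most $\ell+n$ of the $2\ell$ numbers $\lambda_i$, $g_i(x,y)$ vanish.

For arbitrary $A,B,P,Q$, this holds for almost all $(b,q)$. Indeed, prescribe $\ell+n+1$ zeros, of which $k$ are multipliers. There remain $m+\ell+n+1-k$ equations in $m+\ell+n-k$ unknowns. Their constant terms are distinct entries of $b$ and $q$. So they are solvable only for $(b,q)$ in a proper subspace.

We use the Sauer-Shelah lemma [14]. A set $\mathcal A\subseteq\{+,-\}^\ell$ *shatters* $I\subseteq[\ell]$ if its members show all $2^{|I|}$ sign patterns on $I$. The lemma states that if $\mathcal A$ shatters no set with more than $j$ elements, then $|\mathcal A|\le\sum_{i\le j}\binom\ell i$.

**Theorem 4.** *Let the data be nondegenerate, and let $\sigma$ be $\rho$-random with $0\le\rho\le1/2$. Then the expected number of nodes of the binary tree with a feasible relaxation is at most $2^{n+1}(2-\rho)^\ell$. The same bound holds for the expected number of iterations of Algorithm 2 of [11].*

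*Proof.* Fix a node $(s_1,\dots,s_k,*,\dots,*)$. Let $\mathcal A$ be the set of orientations for which its relaxation is feasible. Let $V$ be the affine space defined by (11) and the equations $a_i^{s_i}=0$ for $i\le k$. Put $v_i=a_i^{1-s_i}$ for $i\le k$, and $v_i=a_i^0$ for $i>k$.

Suppose that $\mathcal A$ shatters $I$. Then the image of $V$ under $(v_i)_{i\in I}$ meets every closed orthant of $R^I$. This image must contain the origin. Otherwise some linear form would be negative on all of it, although the form is nonnegative on the orthant given by the signs of its coefficients.

Hence $k+|I|$ of the $2\ell$ functions vanish at a solution of (11). By nondegeneracy, $|I|\le\ell+n-k$.

By the Sauer-Shelah lemma, $|\mathcal A|$ is at most the number of orientations with at most $\ell+n-k$ minus signs. Since $\rho\le1/2$, these are the most probable orientations. With $Y=|I(\sigma)|$ we obtain

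$$\Pr\{\sigma\in\mathcal A\}\le\Pr\{Y\le\ell+n-k\}.$$

There are $2^k$ nodes of depth $k$. The expected number of feasible nodes is therefore at most

$$\sum_{k=0}^{\ell}2^k\Pr\{k\le\ell+n-Y\}\le2^{\ell+n+1}E\,2^{-Y}=2^{n+1}(2-\rho)^\ell.\qquad\square$$

**Remark 4.** Some dependence on $n$ is unavoidable for this algorithm. The problem of Theorem 2 is nondegenerate, because $n=2\ell$. Whenever $\sigma_\ell=+$, every node of depth less than $\ell$ has a bound at most $-1$, while $f_\sigma=0$. So with probability $1-\rho$ the algorithm takes $2^\ell-1$ iterations.

**Remark 5.** Theorems 1 and 2 determine the largest possible expected certificate size exactly. We do not know whether, for unrestricted $n$, the base $2-\rho$ can also be attained by a tree with a suitable branching rule, or by the running time of any algorithm.
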